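# Accelerating Soft Consensus on Lossy Planar Grids: log* N Registers Are Necessary and Sufficient for Time-Invariant Linear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-DSGD, due to Ye, Liang and Li, replaces lost packets with the receiver's own parameters and stores nothing but the current model. We determine how much extra memory can accelerate its consensus step. We consider an $n\times n$ array of $N$ devices with independent losses and symmetric link reliabilities that decay at least exponentially with distance. Links between nearest neighbours have weight, success probability and loss probability bounded below. All devices apply the same linear time-invariant filter, with $m$ registers, to their consensus increments. On every such network, the optimal consensus time is $\Theta(n^2)$ for $m=1$ and
$$\Theta\Big(n\sqrt{\log^{(m-1)}n}\Big)\quad\text{for }m\ge2,$$
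where $\log^{(k)}$ is the $k$-fold logarithm truncated below at one, and the constants do not depend on $m$. Within this class, $\log^*N\pm O(1)$ registers are therefore necessary and sufficient for the loss-free order $n$. The optimal order is attained by an explicit filter, for which we also prove a non-convex training guarantee.

## I. Introduction

In decentralized learning, devices alternate local gradient steps with peer-to-peer averaging [2]. Over wireless links, some of the averaging messages are lost. Ye, Liang and Li [1] proposed Soft-DSGD, in which nothing is acknowledged or retransmitted and a receiver substitutes its own value for each missing one. This rule needs no stored messages. Their convergence bound is governed by a mean-square contraction factor $\rho$, which they minimize over the mixing weights. Their test networks are planar, with reliability decreasing in distance.

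On a large planar array, however, no choice of weights brings $1/(1-\sqrt\rho)$ below order $N$, although the array is only $\sqrt N$ devices wide. The usual remedy is momentum, which costs memory. We ask how much speed each stored copy of the model can buy.

Substitution by the local value was studied by Fagnani and Zampieri [3]. The drift of the average under such updates is bounded in [4], and weight design for random links is treated in [5]. Smooth time-invariant averaging with one state per device needs quadratic time on a line [6]. With reliable links, a second register gives a square-root acceleration [7]. Sarlette [8] proved that further past states do not improve the guaranteed rate when only a spectral interval is known. He also noted that packet drops can destabilize the accelerated iteration, and suggested reconsidering extra memory for this reason.

Two registers also accelerate random pairwise exchanges [9], [10], and recover the square-root rate on grids [10]. In those models both ends of a link update together, which unacknowledged broadcasts cannot ensure. One-sided losses can be handled by keeping a state for each neighbour [11] or by coding [12]. Finally, logarithmic effects in two dimensions are known for consensus under additive noise [13].

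In this paper, we find the optimal trade-off between memory and consensus time, up to constants, for common linear time-invariant filters on lossy planar arrays.

| Registers | 1 | 2 | 3 | 4 | $1+\log^*n$ or more |
|---|---|---|---|---|---|
| Optimal order | $n^2$ | $n\sqrt{\log n}$ | $n\sqrt{\log\log n}$ | $n\sqrt{\log\log\log n}$ | $n$ |

In contrast to the reliable case, no fixed number of registers is optimal. The lower bound holds for each network in the class. It needs no translation symmetry, and the filter may be designed with full knowledge of the network.

The proofs use several classical tools: the description of mean-square stability by $H^2$ norms [14], Nash's heat kernel method [16], the Combes–Thomas estimate [17], Montel's theorem [18], and de la Vallée Poussin's alternation argument [19]. The use of several momentum time scales for damping appears in [15].

Section II defines the model and Section III gives the algorithm. Section IV states the bounds, and Section V concludes. The proofs are in the Appendix.

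## II. Soft Consensus with Memory

### A. Unreliable planar networks

The devices are indexed by $i\in\{1,\dots,n\}^2$, where $n\ge2$ and $N=n^2$. In round $t$, device $j$ broadcasts a number $x_j(t)$. Vectors are handled coordinatewise. The reception indicators $\iota_{j\to i}(t)\sim\mathrm{Bernoulli}(p_{ij})$ are independent over ordered pairs and rounds. After filling in the lost values, device $i$ holds the increment
$$u_i(t)=\sum_{j\ne i}w_{ij}\,\iota_{j\to i}(t)\,\big(x_j(t)-x_i(t)\big).\tag{1}$$
The consensus step of [1] is $x(t+1)=x(t)+u(t)$.

We assume that $w_{ij}=w_{ji}\in[0,1]$ and $p_{ij}=p_{ji}$, and that the following hold for a constant $A$.

- **(Lossy neighbour links.)** $w_{ij}p_{ij}(1-p_{ij})\ge1/A$ whenever $|i-j|=1$.
- **(Decay with distance.)** $p_{ij}\le Ae^{-|i-j|/A}$ for all $i\ne j$.

For example, place one device in each cell of a square grid, with mutual distances at least a fixed fraction of the cell side. Take the law $p_{ij}=k^{(d_{ij}/r)^2}$ of [1], with fixed $k\in(0,1)$ and $r$ a fixed multiple of the cell side, and take $w_{ij}=1$. The filters below can absorb a common factor in the weights, so this covers the uniform weights of [1].

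### B. Filters and consensus time

Device $i$ starts with an input $v_i$. A *filter* produces the broadcasts $x(t)$ and the estimates $\hat x(t)$ by
$$x(t)=b_tv+\sum_{s<t}k_{t-s}u(s),\qquad \hat x(t)=\hat b_tv+\sum_{s<t}\hat k_{t-s}u(s),\tag{2}$$
with arbitrary deterministic real coefficients. Write $K(z)=\sum_{t\ge1}k_tz^t$, and define $B,\hat B,\hat K$ likewise.

The filter *has $m$ registers* if $K$ is a ratio of polynomials of degree at most $m$. This includes every common linear time-invariant recursion with $m$ state variables per device, driven by $u_i$. The other three series are unrestricted, so the lower bounds charge no memory for processing the input or output.

Let $J=\mathbf 1\mathbf 1^T/N$. The *consensus time* is
$$\tau=\sup_{\|v\|\le1}\sum_{t\ge0}\Big(\|\mathbb E\hat x(t)-Jv\|+\big(\mathbb E\|(I-J)\hat x(t)\|^2\big)^{1/2}\Big).\tag{3}$$
It accumulates bias and disagreement, and is the analogue of $\sum_t\rho^{t/2}=1/(1-\sqrt\rho)$ in [1]. The term $t=0$, for a constant $v$ and for $v\perp\mathbf 1$, shows that $\tau\ge1/2$.

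### C. Notation

Positive constants $c,C$ depend only on $A$ and may change between lines. Let $\exp^{(k)}$ be the $k$-fold exponential, and define
$$\ell_m(n)=\min\{\ell\ge1:\exp^{(m-1)}(\ell)\ge n\},\qquad \log^*n=\min\{k:\exp^{(k)}(1)\ge n\}.$$

Let $\mathcal L$ be the Laplacian with edge weights $w_{ij}p_{ij}$, and let $\mathcal L_0$ be the unweighted grid Laplacian. Given orthonormal eigenvectors $\varphi_k$ of $\mathcal L$ with eigenvalues $\lambda_k$, the measure $\mu_i$ puts mass $\varphi_k(i)^2$ at $\lambda_k$. For a filter, set
$$T_\lambda=\frac{\lambda K}{1+\lambda K}=\sum_{t\ge1}T_\lambda[t]z^t,\qquad H(\lambda)=\sum_tT_\lambda[t]^2,\qquad \Gamma_i=\int_{\lambda>0}\frac{H(\lambda)}\lambda\,d\mu_i(\lambda).$$

The next lemma records how the planar geometry enters the spectrum.

**Lemma 1.** *We have $\mathcal L_0/A\preceq\mathcal L\preceq C\mathcal L_0$. The nonzero eigenvalues of $\mathcal L$ lie in $[\lambda_*,C]$, where $\lambda_*=c_0/N$ and $c_0=4/A$. There is $\beta=\beta(A)\ge2$ such that, for every $i$,*
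$$\mu_i((0,\lambda])\le C\lambda\quad(\lambda>0),\qquad \mu_i((\lambda/\beta,\lambda])\ge c\lambda\quad(\beta/N\le\lambda\le1).$$

**Remark 1.** The bound $\mathcal L\preceq C\mathcal L_0$ uses only the decay assumption and $w_{ij}\le1$. The mean update in [1] is $I-\mathcal L$, so Jensen's inequality gives $1-\sqrt\rho\le C/N$ for every weight matrix allowed there.

## III. Soft-DSGD with Moving Averages

Each device keeps moving averages of its own value and extrapolates away from them. Their window lengths form a tower of exponentials.

Fix $m\ge2$ and let $\ell=\ell_m(n)$. Put $\Lambda_j=\exp^{(j-1)}(\ell)$, $\kappa_1=\sqrt\ell$, and $\kappa_j=\Lambda_j^2$ for $j\ge2$. Let $m'$ be the number of indices with $\kappa_j<n$, so that $1\le m'\le m-1$. For a large constant $C_0=C_0(A)$ and $1\le j\le m'$, define
$$Q=C_0\sqrt\ell,\quad \delta=\frac1{Qn},\quad \eta_j=\frac1{Q\kappa_j},\quad a_0=\frac{c_0Q}n,\quad a_j=\frac{c_0Q}{2^j\kappa_j},\quad a=\sum_{j=0}^{m'}a_j.$$

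> **Algorithm 1.** In round $t$, device $i$ broadcasts $x_i(t)$, forms $u_i(t)$ by (1), and sets
> $$x_i(t+1)=x_i(t)+\frac1a\Big[u_i(t)+a_0e_i(t)+\sum_{j=1}^{m'}a_j\eta_j\big(x_i(t)-y_{ij}(t)\big)\Big],$$
> $$y_{ij}(t+1)=y_{ij}(t)+\eta_j\big(x_i(t)-y_{ij}(t)\big),\qquad 1\le j\le m'.$$
> *For consensus:* all registers start at zero, $e_i(0)=v_i$, $e_i(t)=0$ for $t>0$, and $\hat x=x$.
>
> *For training:* all registers start at a common $x_0$, and $e_i(t)=-\gamma g_i(t)$, where $g_i(t)$ is a stochastic gradient at $x_i(t)$.

With $s=1/z-1$, the consensus version has
$$K=\frac1h,\qquad B=\frac{a_0}h,\qquad h=s\Big(a_0+\sum_{j=1}^{m'}\frac{a_js}{s+\eta_j}\Big).\tag{4}$$
It therefore has $m$ registers. Let $\varrho=1-\delta/16$ and $\tilde H(\lambda)=\sum_t\varrho^{-2t}T_\lambda[t]^2$. Define $\tilde\Gamma_i$ as $\Gamma_i$ with $\tilde H$ in place of $H$.

**Lemma 2.** *For $C_0$ large enough, Algorithm 1 satisfies:*

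1. *$\tilde H(\lambda)\le21\lambda/a_0$ for every nonzero eigenvalue $\lambda$;*
2. *$\tilde\Gamma_i\le1/8$ for every $i$;*
3. *$0\le b_t\le1$ and $\sum_{t\ge1}(1-b_t)\le1/\delta$.*

**Remark 2.** Packet loss turns disagreement into noise, and the filter turns noise back into disagreement. Part 2 says that this loop contracts.

## IV. Convergence Analysis

### A. Constraints on every filter

In Lemmas 3–5, the filter is arbitrary with $\tau<\infty$, and $n\ge C_1$ for a large constant $C_1=C_1(A)$. The first constraint comes from packet loss.

**Lemma 3.** *Some device $i$ has $\Gamma_i\le C$.*

Fix such an $i$, and call an eigenvalue $\lambda>0$ *visible* if $\mu_i(\{\lambda\})>0$. The second constraint comes from the need to carry information across the array.

**Lemma 4.** *We have $\tau\ge cn$. Every visible $\lambda\in[C_1^2/N,1]$ satisfies $H(\lambda)\ge cn\sqrt\lambda/\tau$.*

The third constraint comes from memory.

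**Lemma 5.** *If the filter has $m$ registers, there are real polynomials $\Phi_1,\Phi_2$ of degree at most $m-1$ such that every visible $\lambda$ satisfies*
$$\Phi_2(\lambda)>0,\qquad \frac{H(\lambda)}{1+H(\lambda)}=\frac{\lambda\Phi_1(\lambda)}{\Phi_2(\lambda)}.$$

**Remark 3.** A rational function of low degree must thus be summable over geometric scales and also dominate a multiple of $\sqrt\lambda$. The next lemma shows that each added degree extends the feasible range by at most one exponential.

**Lemma 6.** *Let $1=s_0>\dots>s_D>0$ with $s_j/s_{j+1}\le\vartheta$. Let $R(s)=s\Phi_1(s)/\Phi_2(s)$, where $\Phi_1,\Phi_2$ are real polynomials of degree at most $m-1$ and all $\Phi_2(s_j)>0$. Suppose that, for some $q>0$,*
$$\sum_jR(s_j)\le1,\qquad R(s_j)\ge\sqrt{s_j}/q\quad\text{for all }j.$$
*Then $s_D^{-1/2}\le\exp^{(m-1)}(C_\vartheta q^2)$, where $C_\vartheta$ depends only on $\vartheta$. If $m=1$, then $s_D^{-1/2}\le13q$.*

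### B. Optimal consensus time

**Theorem 1.** *Take any network of Section II-A, and let $\tau_m^*$ be the infimum of (3) over filters (2) with $m$ registers. Then*
$$cn^2\le\tau_1^*\le Cn^2,\qquad cn\sqrt{\ell_m(n)}\le\tau_m^*\le Cn\sqrt{\ell_m(n)}\quad(m\ge2).$$
*Every filter, rational or not, has $\tau\ge cn$. For $m\ge2$, Algorithm 1 attains the upper bound, and its network average $\bar x(t)$ satisfies*
$$\operatorname{Var}\bar x(t)\le\frac Cn\cdot\frac{\|(I-J)v\|^2}N\quad\text{for all }t.$$

**Corollary.** *With $1+\log^*n$ registers, $\tau\le Cn$ is achievable. Conversely, a filter with $m\ge2$ registers and $\tau\le Mn$ must have $m\ge1+\log^*n-\log^*(CM^2)$.*

**Comparison with reliable links.** If (1) is replaced by its conditional mean $-\mathcal Lx(t)$, part 2 of Lemma 2 is not needed. The same proof, with $\ell=1$ and one moving average, then gives $\tau=O(n)$. The iterated logarithms are therefore caused by the losses.

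### C. Training

Let $f=\frac1N\sum_if_i$ and $\Delta=f(x_0)-\inf f<\infty$. Assume that each $f_i$ is $L$-smooth and that $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. Given the past, the stochastic gradients are unbiased, have variance at most $\sigma^2$, and are independent of each other and of the losses.

**Theorem 2.** *On any network of Section II-A, let $m\ge2$ and $0<\gamma L\le c/\sqrt{N\ell_m(n)}$. Then Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x(t))\|^2\le C\Big[\frac\Delta{\gamma T}+\gamma L\Big(\frac{\sigma^2}N+\zeta^2\Big)+\gamma^2L^2\ell_m(n)\big(\sigma^2+N\zeta^2\big)\Big].$$

By Remark 1, the theorem of [1] requires $\gamma L=O(1/N)$ on these networks, and its second-order term is at least of order $\gamma^2L^2N(\sigma^2+N\zeta^2)$. Theorem 2 replaces the leading factor $N$ in that term by $\ell_m(n)$. We do not claim that this training bound is optimal.

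## V. Conclusion and Future Work

For common linear time-invariant filters on lossy planar arrays, each register after the second adds one logarithm to the iterated logarithm in the optimal consensus time. No fixed memory reaches the loss-free order, although a few registers come very close.

The lower bound concerns devices that broadcast one number per coordinate and observe only the sum (1). It does not cover time-varying or device-dependent filters, rules that use the reception pattern, or neighbour weights that vanish relative to the largest weight. Whether the same hierarchy holds in those settings is left open.

## Appendix

### A. Proof of Lemma 1

The neighbour assumption gives $\mathcal L\succeq\mathcal L_0/A$. For the reverse comparison, join each pair of devices by a horizontal and then a vertical path. For a given displacement $d$, the path has $|d|_1$ edges, and each grid edge serves at most $|d|_1$ pairs. Cauchy–Schwarz and $\sum_d|d|_1^2e^{-|d|/A}\le C$ give $\mathcal L\preceq C\mathcal L_0$.

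The eigenvalues of $\mathcal L_0$ are $4\sin^2\frac{\pi k}{2n}+4\sin^2\frac{\pi l}{2n}\in[4(k^2+l^2)/N,\,8]$ for $0\le k,l<n$. This locates the spectrum of $\mathcal L$. The orthonormal cosine eigenvectors of $\mathcal L_0$ have entries bounded by $2/n$. Splitting its spectrum at $\lambda>0$ therefore shows that every probability vector $\pi$ satisfies
$$\|\pi\|^2\le C(\lambda+1/N)+\pi^T\mathcal L_0\pi/\lambda.$$

We now follow Nash [16]. Let $\pi_t$ be the $i$-th column of $e^{-t\mathcal L}$, and let $y(t)=\|\pi_t\|^2=\int e^{-2t\lambda}d\mu_i$. Taking $\lambda$ to be a small multiple of $y$ gives $y'\le-cy^2$ while $y\ge C/N$. Since $y$ is nonincreasing, $y(t)\le C/(1+t)$ for $t\le N$.

Let $S(t)$ be the entropy of $\pi_t$, and let $M(t)=\sum_j|j-i|\pi_t(j)$. By Jensen's inequality, $S\ge-\log y$. Hence $D(t)=S(t)-\log(1+t)+C$ is nonnegative on $[0,N]$. Moreover,
$$S'=\sum_{\{j,k\}}w_{jk}p_{jk}\big(\pi_t(j)-\pi_t(k)\big)\log\frac{\pi_t(j)}{\pi_t(k)}\ge\sum_{\{j,k\}}w_{jk}p_{jk}\frac{(\pi_t(j)-\pi_t(k))^2}{\pi_t(j)+\pi_t(k)}.$$
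Cauchy–Schwarz and the decay assumption give $|M'|\le C\sqrt{S'}$. Integrating by parts and using $D\ge0$, we get
$$M(t)^2\le C\int_0^t\frac{ds}{\sqrt{1+s}}\int_0^t\sqrt{1+s}\,S'(s)\,ds\le C(1+t)(D(t)+2).$$
Comparing $\pi_t$ with the distribution proportional to $e^{-|j-i|/(1+M)}$ gives $S\le C+2\log(1+M)$. Thus $D\le C+\log(D+2)$, so $D\le C$. It follows that $y(t)\ge e^{-S(t)}\ge c/(1+t)$ on $[0,N]$.

For $\lambda\ge1/N$ we have $\mu_i([0,\lambda])\le e^2y(1/\lambda)\le C\lambda$. With the spectral gap, this proves the first bound on $\mu_i$.

For the second, take $t=R/\lambda$ with $R\ge1$ and $R/N\le\lambda\le1$. Eigenvalues above $\lambda$ contribute at most $C(1+2R)e^{-2R}/t$ to $y(t)$. This is at most $y(t)/2$ for a large constant $R$, so $\mu_i([0,\lambda])\ge c\lambda$. Finally, subtract $\mu_i([0,\lambda/\beta])\le C\lambda/\beta$, with $\beta\ge R$ large. ∎

### B. The energy identity

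Put $\xi(t)=u(t)+\mathcal Lx(t)$. Given the past, its entries are independent and centred, with variances $\sum_jw_{ij}^2p_{ij}(1-p_{ij})(x_i-x_j)^2$. Let $E(t)=\mathbb E\,x(t)^T\mathcal Lx(t)$. The neighbour assumption and Lemma 1 give
$$cE(t)\le\mathbb E\|\xi(t)\|^2\le2E(t).\tag{5}$$
As formal power series, $x=(I+K\mathcal L)^{-1}(Bv+K\xi)$. The variables $\xi_i(s)$ are uncorrelated, so
$$E(t)=(\mathbb Ex(t))^T\mathcal L\,\mathbb Ex(t)+\sum_{s<t}\sum_i\mathbb E\xi_i(s)^2\int_{\lambda>0}\frac{T_\lambda[t-s]^2}\lambda\,d\mu_i.\tag{6}$$

### C. Proof of Lemma 2

For large $C_0$, the parameters satisfy
$$a_0\delta=\lambda_*,\qquad \delta\le\eta_j\le\tfrac12,\qquad \sum_{j\ge1}a_j/\eta_j\le a_0/\delta,\qquad a\ge c_0C_0/2\ge2\|\mathcal L\|.$$
Fix a nonzero eigenvalue $\lambda$.

*Stability.* Write $1+s=Re^{\mathrm i\theta}$ with $R\ge\varrho$ and $|\theta|\le\pi$. By (4), $\operatorname{Im}h=D\operatorname{Im}s$, where
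$$D=a_0+\sum_{j\ge1}a_j\Big(1-\frac{\eta_j^2}{|s+\eta_j|^2}\Big).$$
We have
$$|s+\eta_j|^2=(R-1+\eta_j)^2+4R(1-\eta_j)\sin^2\tfrac\theta2\ge(\eta_j-\delta/16)^2+\theta^2/10.$$
The $j$-th bracket is therefore at least $\theta^2/(10\eta_j^2+\theta^2)-\delta/(4\eta_j)$. Hence
$$D\ge\frac1{10}\Big(a_0+\sum_{j\ge1}\frac{a_j\theta^2}{\eta_j^2+\theta^2}\Big)>0.\tag{7}$$
So $\lambda+h\ne0$ for non-real $s$ in this region. For real $s\ge\varrho-1$, we have $h\ge a_0s\ge-\lambda_*/16$. For real $s\le-\varrho-1$, we have $h\le as\le-2\lambda$. Thus $T_\lambda=\lambda/(\lambda+h)$ is analytic on $|z|\le1/\varrho$, with $|T_\lambda(1/\varrho)|\le16/15$ and $|T_\lambda(-1/\varrho)|\le1$.

*Part 1.* On $R=\varrho$,
$$\frac\varrho\lambda|T_\lambda|^2D=-\frac{\operatorname{Im}T_\lambda}{\sin\theta}=\sum_tT_\lambda[t]\varrho^{-t}\frac{\sin t\theta}{\sin\theta}.$$
The mean of $\sin t\theta/\sin\theta$ is one for odd $t$ and zero for even $t$. Therefore
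$$\frac1{2\pi}\int_{-\pi}^{\pi}|T_\lambda|^2D\,d\theta=\frac\lambda{2\varrho}\big(T_\lambda(1/\varrho)-T_\lambda(-1/\varrho)\big)\le2\lambda.\tag{8}$$

Let $\nu=\sqrt{\lambda/c_0}\ge1/n$. If $|\theta|\le\nu/(4Q)$, then $|s|\le5\nu/(16Q)$, and
$$|h|\le a_0|s|+\frac{16a_0}{15\delta}|s|^2\le\frac\lambda2.$$
Thus $|T_\lambda|\le2$ on this arc. Off the arc we use (7) and (8). By Parseval's identity,
$$\tilde H(\lambda)\le\frac\nu Q+20\lambda\Big(a_0+\sum_{j\ge1}\frac{a_j\nu^2}{\nu^2+16\kappa_j^{-2}}\Big)^{-1}.\tag{9}$$
Part 1 follows because $\nu/Q\le\lambda/a_0$.

*Part 2.* Keeping only the $j$-th summand in (9) gives
$$\tilde H(\lambda)\le\frac CQ\big(\nu+2^j(\kappa_j\nu^2+1/\kappa_j)\big).$$
Use $j=1$ when $\nu\ge1/\kappa_1$, and use $j$ when $1/\kappa_{j+1}\le\nu<1/\kappa_j$. These ranges cover the nonzero spectrum because $\kappa_{m'+1}\ge n$. By Lemma 1, the integral of $d\mu_i/\lambda$ over any dyadic interval of $\nu$ is at most $C$. Hence
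$$\tilde\Gamma_i\le\frac CQ\Big(1+\kappa_1+\sum_{j=1}^{m'}\frac{2^j\log\kappa_{j+1}}{\kappa_j}\Big)\le\frac CQ\Big(\sqrt\ell+\sum_{j\ge2}\frac{2^j}{\Lambda_j}\Big)\le\frac C{C_0}.$$
Here $C$ does not depend on $C_0$, so part 2 follows.

*Part 3.* We have $B=zP(z)/(1-z)$, where
$$P(z)=a_0\Big(a-\sum_{j\ge1}\frac{a_j\eta_jz}{1-(1-\eta_j)z}\Big)^{-1}.$$
This series has nonnegative coefficients, $P(1)=1$, and $P'(1)=\sum_{j\ge1}a_j/(a_0\eta_j)\le1/\delta$. It is thus the generating function of an integer random variable $Z\ge0$ with mean at most $1/\delta$, and $b_t=\Pr(Z<t)$. ∎

### D. Proof of Lemma 3

Taking expectations in (2) gives
$$(1-z)\sum_tz^t\,\mathbb E\hat x(t)=(1-z)\hat Bv-\mathcal M(z)v,\qquad \mathcal M=(1-z)\hat KB\,\mathcal L(I+K\mathcal L)^{-1}.$$
Let $v$ be a real unit vector. By (3), the left side converges for $|z|<1$ and lies within $\tau|1-z|$ of $Jv$. A constant $v$ gives $|(1-z)\hat B-1|\le\tau|1-z|$. Thus $\mathcal M$ is analytic in the unit disc, and
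$$\|\mathcal M(z)v-(I-J)v\|\le2\tau|1-z|.\tag{10}$$
In particular, $B\ne0$ and $\hat K\ne0$.

Take a unit $v\perp\mathbf 1$. Since $B\ne0$, we have $\sum_tE(t)>0$. Let $d$ be the first index with $\hat k_d\ne0$. Then $\hat x(t+d)-\hat k_d\xi(t)$ is determined before round $t$, so
$$\mathbb E\|(I-J)\hat x(t+d)\|^2\ge\hat k_d^2(1-1/N)\,\mathbb E\|\xi(t)\|^2.$$
By (3) and (5), $\sum_tE(t)<\infty$. Summing (6) over $t$ gives $\sum_tE(t)\ge c(\min_i\Gamma_i)\sum_tE(t)$, which proves the lemma. ∎

### E. Proof of Lemma 4

*Step 1: the function $h=1/K$.* Let $M_\lambda(z)$ be the scalar by which $\mathcal M(z)$ acts on the eigenspace of $\lambda>0$. By (10), $|M_\lambda-1|\le2\tau|1-z|$. Take $C_1^2\ge\beta^5$. Lemma 1 then provides visible eigenvalues $\lambda'\le\beta/N$ and $\lambda''\in(1/\beta,1]$, with $\lambda''\ge2\lambda'$.

If $K=0$, then $M_\lambda/\lambda$ does not depend on $\lambda$, which is impossible as $z\to1$. So $K\ne0$. For visible $\lambda$, we have $H(\lambda)<\infty$, so $T_\lambda$ is analytic in the disc. Hence $h=\lambda(1/T_\lambda-1)$ is meromorphic there and *omits $-\lambda$ for every visible $\lambda$*. It has a pole at $z=0$.

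The function $Y=M_\lambda(1+h/\lambda)$ does not depend on $\lambda$, and $\mathcal M=Y\mathcal L(h+\mathcal L)^{-1}$. In particular,
$$h\,\big(M_{\lambda'}/\lambda'-M_{\lambda''}/\lambda''\big)=M_{\lambda''}-M_{\lambda'}.\tag{11}$$
Put $r=1-1/(16\tau)$. All $M_\lambda(r)$ lie in $[7/8,9/8]$, so (11) gives $|h(r)|\le\lambda'\le\beta/N$. It also gives $h(z)\to0$ as $z\uparrow1$.

*Step 2: decay across the array.* Let $\chi$ and $\chi'$ be the indicators of the first and last $\lceil n/4\rceil$ columns, normalized to unit length. Let $\psi\in\mathbb C$ satisfy $|\psi|\le2$ and $\alpha=|\operatorname{Re}\psi|>0$. We claim that
$$\big|\psi^2\chi'^T(\psi^2+\mathcal L)^{-1}\chi\big|\le\frac{2|\psi|}\alpha e^{-cn\alpha}.\tag{12}$$

Following [17], let $X$ be the diagonal matrix of column indices, and put $\mathcal L^{(\eta)}=e^{\eta X}\mathcal Le^{-\eta X}$ for $0\le\eta\le1/(4A)$. Take a complex unit vector $f$, and let $\nu=(f^*\mathcal Lf)^{1/2}$. The symmetric part of $\mathcal L^{(\eta)}-\mathcal L$ has absolute row sums at most $C\eta^2$. For the antisymmetric part, use $|\bar f_jf_k-\bar f_kf_j|\le2|f_j||f_k-f_j|$ and Cauchy–Schwarz. Together these give
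$$|f^*\mathcal L^{(\eta)}f-\nu^2|\le C(\eta^2+\eta\nu).$$
On the other hand,
$$|\psi^2+\nu^2|=|\psi+\mathrm i\nu||\psi-\mathrm i\nu|\ge\alpha\max(|\psi|,\nu).$$
With $\eta=c\alpha$ and $c$ small, we obtain $|f^*(\psi^2+\mathcal L^{(\eta)})f|\ge\alpha|\psi|/2$. Thus $\|(\psi^2+\mathcal L^{(\eta)})^{-1}\|\le2/(\alpha|\psi|)$. The supports of $\chi$ and $\chi'$ are at least $n/3$ apart, so undoing the conjugation proves (12).

*Step 3: the response cannot be small on average.* Let
$$G=-\chi'^T\mathcal M\chi=Yh\,\chi'^T(h+\mathcal L)^{-1}\chi.$$
By (10), $G$ is within $2\tau|1-z|$ of $\chi'^TJ\chi\in[1/4,1]$.

Change variables by the disc automorphism $z=(r-\omega)/(1-r\omega)$, and regard all functions as functions of $\omega$. Since $|1-\omega|\le2|1-r\omega|$,
$$1-z=\frac{(1-r)(1+\omega)}{1-r\omega},\qquad 2\tau|1-z|\le\frac1{2|1-\omega|}.$$
Hence $U=-\log|(1-\omega)G/3|$ is nonnegative. At $\omega=0$ we have $|G|\ge1/8$, so $U(0)\le\log24$. By Jensen's formula, the mean of $U$ on each circle centred at zero is at most $\log24$.

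Wherever $|h|\le2$, the formula $Y=M_{\lambda''}(1+h/\lambda'')$ gives $|(1-\omega)Y|\le C$. At such points, either square root $\psi$ of $h$ satisfies
$$n|\operatorname{Re}\psi|\le C\big(1+U+\log^+(n|\psi|)\big).\tag{13}$$
This is trivial if the left side is at most one, and follows from (12) otherwise.

*Step 4: growth of $h$.* We claim that, for $C_1$ large,
$$n|h(\omega)|^{1/2}<\frac{C_1}{1-\omega}\qquad\text{for }0\le\omega\le1-C_1/n.\tag{14}$$
This holds at zero by Step 1. Suppose it first fails at $\omega_0=1-\varepsilon$. By continuity on the Riemann sphere, equality holds there. So $h_0=|h(\omega_0)|=C_1^2/(N\varepsilon^2)$ lies in $[\beta^5/N,1]$.

By Lemma 1, each interval $(h_0\beta^{-2j-1},h_0\beta^{-2j}]$, for $j=0,1,2$, contains a visible eigenvalue. Thus $h/h_0$ omits three values at mutual spherical distance at least $c$. The theorems of Montel and Marty [18] imply that a meromorphic function on the unit disc omitting three such values has spherical derivative at most $C/(1-|\omega|)$. Consequently, $|h-h(\omega_0)|\le h_0/2$ on a disc $\Omega$ of radius $c\varepsilon$ about $\omega_0$.

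Choose an analytic square root $\psi$ of $h$ on $\Omega$. This disc lies in an annulus or disc about zero of radial width at most $2c\varepsilon$, so Step 3 bounds the area integral $\int_\Omega U$ by $C\varepsilon$. The interior gradient estimate for the harmonic function $\operatorname{Re}\psi$, with (13), gives
$$n|\psi'(\omega_0)|\le\frac C{\varepsilon^3}\int_\Omega n|\operatorname{Re}\psi|\le\frac C{\varepsilon^2}+\frac C\varepsilon\log\frac{2C_1}\varepsilon\le\frac{C(1+\log C_1)}{\varepsilon^2}.$$
Here $C$ does not depend on $C_1$. But at the first failure of (14), the derivative of $n|\psi|$ is at least $C_1/\varepsilon^2$. This is a contradiction for large $C_1$.

*Step 5: conclusion.* The function $h$ has a pole at $\omega=r$. By (14), $1-r<C_1/n$, which gives $\tau\ge cn$.

Given a visible $\lambda\in[C_1^2/N,1]$, take $\varepsilon=C_1/(n\sqrt\lambda)$ and $\omega=1-\varepsilon<r$. At this point $|h|\le\lambda$, so $|T_\lambda|\ge1/2$. The corresponding $z$ lies in $(0,1)$ and satisfies $1-z\ge(1-r)/(2\varepsilon)$. By Cauchy–Schwarz,
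$$H(\lambda)\ge(1-z^2)|T_\lambda(z)|^2\ge\frac{n\sqrt\lambda}{128C_1\tau}.\qquad∎$$

### F. Proof of Lemma 5

Write $K=K_1/K_0$ with coprime real polynomials of degree at most $m$, where $K_0(0)=1$ and $K_1(0)=0$. Since $h(z)\to0$ as $z\uparrow1$, we have $K_0(1)=0$. Put $P_\lambda=K_0+\lambda K_1$. For visible $\lambda$, the reduced fraction $T_\lambda=\lambda K_1/P_\lambda$ has square-summable coefficients. So $P_\lambda$ has no zero in the closed unit disc.

For a real polynomial $P$ of degree at most $m$, consider the linear map
$$\mathcal A_P:F\mapsto\operatorname{Re}(\bar PF)\big|_{|z|=1}.$$
It sends real polynomials of degree at most $m$ that vanish at $z=1$ to cosine polynomials of degree at most $m$ that vanish there. Both spaces have dimension $m$.

If $P$ has no zero in the closed disc, this map is invertible. Indeed, $\operatorname{Re}(F/P)=0$ on the circle forces $F/P$ to be constant, and $F(1)=0$.

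For visible $\lambda$, solve $\mathcal A_{P_\lambda}F=|K_0|^2$. Since $T_\lambda(0)=0$ and $1-T_\lambda=K_0/P_\lambda$,
$$1+H(\lambda)=\frac1{2\pi}\int\Big|\frac{K_0}{P_\lambda}\Big|^2d\theta=\frac1{2\pi}\int\operatorname{Re}\frac F{P_\lambda}\,d\theta=F(0).$$

Use the first $m$ coefficients of $F$ as unknowns. The matrix of the system is affine in $\lambda$, and its right side is constant. By Cramer's identity, every solution at any $\lambda$ satisfies $d(\lambda)F(0)=\Phi_2(\lambda)$. Here $d=\det\mathcal A_{P_\lambda}$ has degree at most $m$, and $\Phi_2$ has degree at most $m-1$.

At $\lambda=0$, the polynomial $F=K_0$ is a solution, so $d(0)=\Phi_2(0)$. Thus $\Phi_1=(\Phi_2-d)/\lambda$ is a polynomial of degree at most $m-1$, and the stated identity holds.

Finally, for visible $\lambda$, the polynomials $P_\lambda(tz)$ with $0\le t\le1$ have no zeros in the closed disc. So $d(\lambda)$ has the sign of $\det\mathcal A_1$, which we make positive by the choice of basis. Then $\Phi_2(\lambda)=d(\lambda)(1+H(\lambda))>0$. ∎

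### G. Proof of Lemma 6

The hypotheses at $s_0$ give $q\ge1$. Put $Z_k=\exp^{(k-1)}(C_\vartheta q^2)$, and suppose that $s_D<Z_m^{-2}$. We select sample points
$$1=x_1>y_1>x_2>\dots>x_m>y_m\qquad\text{with}\qquad C_\vartheta q^2/x_k\le Z_k.$$

Given $x_k$, let $y_k$ be the largest sample point not exceeding $(x_k/(13q))^2$. It exists if $C_\vartheta\ge13$, and $y_k\ge(x_k/(13q))^2/\vartheta$. Put $\varepsilon_{k+1}=\sqrt{y_k}/(13q)$. For large $C_\vartheta$,
$$\log(1/y_k)+\lceil1/\varepsilon_{k+1}\rceil\log\vartheta\le\tfrac12C_\vartheta q^2/x_k\le Z_k/2.$$

If $k<m$, then $e^{-Z_k/2}>s_D$. So the next $\lceil1/\varepsilon_{k+1}\rceil$ sample points below $y_k$ exist and are at least $e^{-Z_k/2}$. The values of $R$ sum to at most one, so one of these points has $R\le\varepsilon_{k+1}$. Call it $x_{k+1}$. Then $C_\vartheta q^2/x_{k+1}\le Z_ke^{Z_k/2}\le Z_{k+1}$, as required.

Now compare $R$ with
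$$R^*(s)=2s+\sum_{k=2}^m\frac{3\varepsilon_ks}{s+x_k}.$$
By construction, $R^*(x_k)>R(x_k)$ for every $k$. Both $x_k$ and $\varepsilon_k$ are at most one and decrease by a factor of at least two at each step. Hence
$$R^*(y_k)\le3y_k\sum_{l\le k}\frac1{x_l}+3\sum_{l=k+1}^m\varepsilon_l\le\frac{6y_k}{x_k}+6\varepsilon_{k+1}\le\frac{12}{13}\frac{\sqrt{y_k}}q<R(y_k).$$
Therefore the polynomial
$$\frac{R(s)-R^*(s)}s\,\Phi_2(s)\prod_{k=2}^m(s+x_k)$$
has strictly alternating signs at $2m$ points. Its degree is at most $2m-2$, a contradiction.

When $m=1$, the construction needs only $y_1$, which exists as soon as $s_D\le(13q)^{-2}$. ∎

### H. Proof of Theorem 1 and the Corollary

*Lower bounds.* Since $\tau\ge1/2$, we may assume that $n$ is large and $\tau<\infty$. Lemma 4 gives $\tau\ge cn$.

Suppose the filter has $m$ registers. In each interval $(\beta^{-2j-1},\beta^{-2j}]$ contained in $[C_1^2/N,1]$, choose a visible eigenvalue $\lambda^{(j)}$ that minimizes $H$. By Lemma 1, this interval contributes at least $cH(\lambda^{(j)})$ to $\Gamma_i$. Lemmas 3 and 4 then give
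$$\sum_jH(\lambda^{(j)})\le C,\qquad H(\lambda^{(j)})\ge cn\sqrt{\lambda^{(j)}}/\tau.$$
The same bounds hold for $H/(1+H)$, with different constants.

Set $s_j=\lambda^{(j)}/\lambda^{(0)}$. Consecutive ratios are at most $\beta^3$, and the last point is at most $C/N$. After a constant rescaling, the rational function of Lemma 5 satisfies the hypotheses of Lemma 6 with $q=C\tau/n\ge1$.

For $m=1$, this gives $n\le Cq$. For $m\ge2$, it gives $n\le C\exp^{(m-1)}(Cq^2)$. The outer constant can be absorbed, because $\exp^{(m-1)}(x+y)\ge e^y\exp^{(m-1)}(x)$ for $x,y\ge0$. Hence $\ell_m(n)\le C\tau^2/n^2$.

*Upper bounds.* For $m=1$, take $x(0)=v$, $x(t+1)=x(t)+u(t)/(\|\mathcal L\|+2)$ and $\hat x=x$. The average is preserved in expectation. By (5), the mean-square disagreement contracts by a factor $1-c/N$ in each round. Thus $\tau\le CN$.

For Algorithm 1, let $\mathcal E=\sum_{t\le T}\varrho^{-2t}E(t)$. Equations (4)–(6) and Lemma 2 give
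$$\mathcal E\le21a_0\|(I-J)v\|^2+\mathcal E/4.$$
So $\mathcal E\le28a_0\|(I-J)v\|^2$ for all $T$, and hence for $T=\infty$. For $\|v\|\le1$, Cauchy–Schwarz yields
$$\sum_t\big(\mathbb E\|(I-J)x(t)\|^2\big)^{1/2}\le\Big(\frac{16}\delta\cdot\frac{28a_0}{\lambda_*}\Big)^{1/2}\le\frac{22}\delta.$$

The network average is
$$\bar x(t)=b_t\bar v+a_0^{-1}\sum_{s<t}b_{t-s}\bar\xi(s).$$
The bias in (3) is therefore at most the disagreement term plus $1-b_t$. By Lemma 2, $\tau\le46/\delta=46C_0n\sqrt\ell$. Also, $\operatorname{Var}\bar x(t)\le2\mathcal E/(a_0N)^2$, which gives the stated variance bound since $a_0\ge c/n$.

*Corollary.* If $m=1+\log^*n$, then $\ell_m(n)=1$. Conversely, $\tau\le Mn$ implies $n\le\exp^{(m-1)}(CM^2)$, so $\log^*n\le m-1+\log^*(CM^2)$. ∎

### I. Proof of Theorem 2

Translate so that $x_0=0$. Let $X_t$, $G_t$ and $\nabla F_t$ have rows $x_i(t)$, $g_i(t)$ and $\nabla f_i(x_i(t))$. All sums over time run over $t<T$. Put
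$$S=\frac{\sigma^2}N+\zeta^2,\qquad \mathcal E=\sum_t\mathbb E\operatorname{tr}(X_t^T\mathcal LX_t),\qquad \mathcal V=\sum_t\mathbb E\|(I-J)X_t\|_F^2\le\frac{\mathcal E}{\lambda_*}.$$
The step-size condition makes $\gamma L/\delta$ a sufficiently small constant.

*Disagreement.* We have $X=(h+\mathcal L)^{-1}(Z-\gamma a_0\nabla F)$, where $Z_t=\xi(t)-\gamma a_0(G_t-\nabla F_t)$. In each coordinate, the entries of $Z$ are uncorrelated over devices and rounds. By (5) and Lemma 2, the response to $Z$ has energy at most $(2\mathcal E+\gamma^2a_0^2\sigma^2NT)/8$.

For the response to $\nabla F$, we use
$$\frac1\lambda\Big(\sum_{k\ge1}|T_\lambda[k]|\Big)^2\le\frac{16\tilde H(\lambda)}{\delta\lambda}\le\frac C{\lambda_*},\qquad \|(I-J)\nabla F_t\|_F^2\le2N\zeta^2+2L^2\|(I-J)X_t\|_F^2.$$
Young's convolution inequality then gives
$$\mathcal E\le\frac{\mathcal E}2+\frac{\gamma^2a_0^2\sigma^2NT}4+\frac{C\gamma^2a_0^2}{\lambda_*}\Big(NT\zeta^2+\frac{L^2\mathcal E}{\lambda_*}\Big).$$
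Since $a_0/\lambda_*=1/\delta$, the last term can be absorbed into the left side. Thus $\mathcal E\le C\gamma^2a_0^2N^2TS$. Let $\varepsilon_t$ be the average row of $Z_t/a_0$. It follows that
$$\mathcal V/N\le C\gamma^2TS/\delta^2,\qquad \sum_t\mathbb E\|\varepsilon_t\|^2\le\frac{\gamma^2\sigma^2T}N+\frac{2\mathcal E}{a_0^2N^2}\le C\gamma^2TS.\tag{15}$$

*Descent.* Let $d_t$ be the average row of $\nabla F_t$, and let $\mathcal D=\sum_t\mathbb E\|d_t\|^2$. Define $\tilde x_0=0$ and $\tilde x_{t+1}=\tilde x_t-\gamma d_t+\varepsilon_t$. Then
$$\tilde x_t-\bar x(t)=\sum_{s<t}(1-b_{t-s})(\varepsilon_s-\gamma d_s).$$
Lemma 2, Young's inequality and (15) give
$$\sum_t\mathbb E\|\tilde x_t-\bar x(t)\|^2\le\gamma^2\delta^{-2}(\mathcal D+CTS).\tag{16}$$

Since $\varepsilon_t$ is conditionally centred, smoothness implies
$$\mathbb Ef(\tilde x_{t+1})\le\mathbb Ef(\tilde x_t)-\frac\gamma2(1-\gamma L)\mathbb E\|d_t\|^2+\frac\gamma2\mathbb E\|\nabla f(\tilde x_t)-d_t\|^2+\frac L2\mathbb E\|\varepsilon_t\|^2.$$
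Moreover,
$$\|\nabla f(\tilde x_t)-d_t\|^2\le L^2\big(\|\tilde x_t-\bar x(t)\|^2+\|(I-J)X_t\|_F^2/N\big).$$
Summing over $t$ and using (15) and (16), we obtain
$$\frac\gamma4\mathcal D\le\Delta+C\gamma^2LTS+C\gamma^3L^2TS/\delta^2.$$
Finally, $\sum_t\mathbb E\|\nabla f(\bar x(t))\|^2\le2\mathcal D+2L^2\mathcal V/N$ and $\delta^{-2}=C_0^2N\ell_m(n)$. ∎
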